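# From Mixability to Exp-concavity via Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner who follows a finite pool of experts can keep its regret bounded if the loss is *mixable*, and can do so by weighted averaging if the loss is *exp-concave*. Van Erven showed that the two properties agree after a change of parameters, under two technical conditions. The second typically needs predictions whose dimension is one less than the number of outcomes.

I show that it suffices for such conditions to hold in some representation of the loss by matrices. This gives the equivalence, with the same constant, for every continuous strictly proper loss on finitely many outcomes that charges its maximum for an outcome given probability zero. If such a loss is symmetric, the equivalence extends to density matrices, and in the binary case to the unit ball of any Hilbert space.

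For the squared loss on any bounded subset of a Hilbert space, with predictions in its closed convex hull, an explicit parameterization keeps at least half of the mixability constant. It keeps all of it if the set is centrally symmetric. The factor 1/2 is optimal in the worst case, even among many-to-one and infinite-dimensional parameterizations.

## 1 Mixability and Exp-concavity

Let $\ell(y,a)\in[0,\infty]$ be the loss of prediction $a\in\mathcal A$ on outcome $y\in\mathcal Y$. Two kinds of examples will recur. One is the *squared loss* $|y-a|^2$ on a real Hilbert space. The other is a loss $\lambda_j(p)$ for predicting a probability vector $p\in\Delta_n$, $n\ge2$, when the outcome is $j$. It is *strictly proper* if $\sum_jp_j\lambda_j(p)<\sum_jp_j\lambda_j(q)$ for all $q\ne p$, where $0\cdot\infty=0$. It is *symmetric* if permuting $p$ permutes $\lambda(p)$ in the same way.

Distributions $\pi$ on predictions will have finite support, as they do for a finite pool of experts.

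**Mixability** The loss is *$\eta$-mixable* if every $\pi$ admits a prediction $a_\pi$ with

$$e^{-\eta\ell(y,a_\pi)}\ge\int e^{-\eta\ell(y,a)}\,\pi(\mathrm da)\qquad\text{for all }y\in\mathcal Y.\tag{1}$$

Write $\eta_{\rm mix}$ for the supremum of these $\eta>0$.

**Exp-concavity** A *parameterization* is a map $\varphi$ from a convex subset $\mathcal B$ of a real vector space onto $\mathcal A$. It need not be injective or continuous, and $\mathcal B$ may have any dimension. It is *$\eta$-exp-concave* if $e^{-\eta\ell(y,\varphi(\cdot))}$ is concave for every $y$. If $\varphi$ is also a bijection, I call $\psi=\varphi^{-1}$ an *$\eta$-exp-concave link*. Write $\eta_{\rm exp}$ for the supremum of the $\eta$ achieved by all parameterizations.

In an $\eta$-exp-concave parameterization we can satisfy (1) by lifting the atoms of $\pi$ to $\mathcal B$ and averaging them, so $\eta_{\rm exp}\le\eta_{\rm mix}$. Against $N$ experts, this averaging has regret at most $(\ln N)/\eta$ [3]. Neither property changes if we add a finite function of $y$ alone to the loss, and I will do so freely.

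## 2 Relations

Van Erven [1, Theorem 1] constructs an $\eta$-exp-concave parameterization under two assumptions. All predictions must be admissible, and the north-east boundary of the set of mixtures of the functions $e^{-\eta\ell(\cdot,a)}$ must consist of such functions. He applies this to the squared loss on an interval, using a reduction to the two endpoints from [4], and asks whether every $\eta$-mixable loss has an $\eta$-exp-concave parameterization.

The closest later work I know is by Kamalaruban, Williamson and Zhang [2]. They turn the construction into a link and obtain the equivalence for binary proper losses. For more outcomes they either assume the boundary condition or approximate the loss.

The first result replaces the numbers $e^{-\eta\ell(y,a)}$ by a matrix $X(a)$, in a sense defined in Section 3.

**Theorem 1.** *Suppose $\ell$ has a matrix representation $X$ at rate $\eta$ that satisfies Conditions 1 and 2 below. Then $X(a)$, taken modulo multiples of the identity $I$, is an $\eta$-exp-concave link.*

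1. $X(a)-X(a')$ is a multiple of $I$ only if $a=a'$.
2. For every $Z$ in the convex hull of $X(\mathcal A)$ there are $c\ge0$ and $a\in\mathcal A$ with $Z+cI=X(a)$.

Like the conditions in [1], these already imply mixability. The next result derives them from mixability, using a condition that does not involve $\eta$:

3. $\lambda_j(p)=\max_q\lambda_j(q)$ whenever $p_j=0$.

**Theorem 2.** *Let $\lambda\colon\Delta_n\to[0,\infty]^n$ be continuous and strictly proper, and suppose it satisfies Condition 3, which is automatic for $n=2$. Let $\ell$ be one of the following.*

*(a) The loss $\lambda$ itself.*

*(b) For symmetric $\lambda$, the spectral loss. Here $y$ and $a$ are $n\times n$ density matrices, and if $a=\sum_jp_ju_ju_j^*$ is a spectral decomposition, then*
$$\ell(y,a)=\sum_j(u_j^*yu_j)\,\lambda_j(p).$$

*(c) For symmetric $\lambda$ and $n=2$, the radial loss. Here $y$ and $a$ lie in the closed unit ball of a nonzero real Hilbert space, and if $a=re$ with $|e|=1$ and $p=(\frac{1+r}2,\frac{1-r}2)$, then*
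$$\ell(y,a)=\tfrac{1+\langle y,e\rangle}2\lambda_1(p)+\tfrac{1-\langle y,e\rangle}2\lambda_2(p).$$

*Then for every $\eta>0$ the following are equivalent: $\ell$ is $\eta$-mixable; $\lambda$ is $\eta$-mixable; $\ell$ has an $\eta$-exp-concave link.*

The losses in (b) are the spectral scores studied in [5]. Up to a function of $y$, case (c) includes the Bregman divergence of $a\mapsto f(|a|)$ for every even, strictly convex $f\in C^1[-1,1]$.

For the squared loss we can drop all symmetry and find the exact worst-case cost of exp-concavity. In its usual parameterization the constant is only $\eta_{\rm mix}/4$.

**Theorem 3.** *Let $\mathcal Y$ be a bounded subset of a real Hilbert space, with diameter $D>0$. Let $\mathcal A$ be its closed convex hull and $\ell(y,a)=|y-a|^2$. Put the origin at the center of the smallest closed ball containing $\mathcal Y$, and let $R$ be its radius.*

*(a) We have $\eta_{\rm mix}=2/D^2$, and*
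$$\psi(a)=e^{-|a|^2/(2R^2)}\sinh(|a|/R)\,\frac a{|a|},\qquad\psi(0)=0,$$
*is a $1/(2R^2)$-exp-concave link. Consequently*
$$\tfrac12\eta_{\rm mix}\le\frac1{2R^2}\le\eta_{\rm exp}\le\eta_{\rm mix},$$
*and $\psi$ attains $\eta_{\rm mix}$ if $\mathcal Y$ is centrally symmetric.*

*(b) Suppose $\mathcal Y\subset\mathbb R^d$ is compact and $0$ is interior to $\mathcal A$. Then $\eta_{\rm exp}=1/(2R^2)$ if and only if $\{y\in\mathcal Y:|y|=R\}$ carries a probability measure whose third moments all vanish.*

*(c) There are finite sets $\mathcal Y$ with $\eta_{\rm exp}/\eta_{\rm mix}$ arbitrarily close to $1/2$. For the vertices of a regular pentagon with $R=1$, we have $\eta_{\rm exp}=1/2$ and $\eta_{\rm mix}=1-1/\sqrt5\approx0.553$.*

So the question in [1] has a negative answer even for the squared loss in the plane.

## 3 The Technical Conditions

**Matrix representations** A density matrix $\rho$ is a positive semidefinite Hermitian matrix of trace one. For a positive semidefinite $X$ with spectral decomposition $\sum_jx_ju_ju_j^*$, let

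$$E_\rho(X)=\exp\operatorname{tr}(\rho\ln X)=\prod_jx_j^{\,u_j^*\rho u_j},\qquad 0^0=1.$$

This is the normalized determinant of Fujii and Seo [6].

A *matrix representation at rate $\eta$* assigns to each prediction a block-diagonal positive semidefinite matrix $X(a)=(X_i(a))_i$. There may be any number of blocks, each of a fixed finite size. It also assigns to each outcome a block $i(y)$ and a density matrix $\rho_y$, such that

$$e^{-\eta\ell(y,a)}=E_{\rho_y}\big(X_{i(y)}(a)\big).$$

**Conditions 1 and 2** Every loss has a *scalar* representation, with one $1\times1$ block $e^{-\eta\ell(y,a)}$ for each $y$. In it, admissibility implies Condition 1, and the boundary condition of [1] implies Condition 2. Thus Theorem 1 contains van Erven's theorem.

Larger blocks give strictly more. Take the squared loss in the plane, with outcomes that include $\pm e_1,\pm e_2$, and mix the predictions $\pm e_1$ equally. The mixture is $(1+e^{-4\eta})/2$ at $\pm e_1$ and has the smaller value $e^{-2\eta}$ at $\pm e_2$. The only prediction with equal losses within both pairs is $0$, and its four losses coincide. So the scalar representation violates Condition 2 for every $\eta$.

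On the other hand, for $v\in\mathbb R^3$ let

$$v\cdot\sigma=\begin{pmatrix}v_3&v_1-iv_2\\v_1+iv_2&-v_3\end{pmatrix},\qquad\rho_v=\tfrac12(I+v\cdot\sigma).$$

The matrix $v\cdot\sigma$ has eigenvalues $\pm|v|$, and $\operatorname{tr}(\rho_y\,v\cdot\sigma)=\langle y,v\rangle$. Hence, for $|y|\le1$,

$$X(a)=e^{-|a|^2/2}\exp(a\cdot\sigma)\quad\text{gives}\quad E_{\rho_y}(X(a))=e^{\langle y,a\rangle-|a|^2/2}.\tag{2}$$

This represents the squared loss at rate $1/2$, up to a function of $y$. We will see that it satisfies both conditions on the unit ball.

**Condition 3** This holds for any loss that is infinite on outcomes given probability zero. It also holds for some bounded losses, such as the spherical loss $1-p_j/|p|$.

For $n=2$ it follows from strict properness. Let $q=(0,1)$ and $p_1>0$. Then $\lambda_2(q)\le\lambda_2(p)$ and $\sum_jp_j\lambda_j(p)\le\sum_jp_j\lambda_j(q)$, where the left sum is finite. Hence $\lambda_1(p)\le\lambda_1(q)$. The same argument applies to the other outcome.

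## 4 Construction of the Link and Proofs

We need a known property of $E_\rho$ (compare [6]).

**Lemma 4.** *On positive semidefinite matrices, $E_\rho$ is positively homogeneous and $E_\rho(X+Z)\ge E_\rho(X)+E_\rho(Z)$.*

*Proof.* Homogeneity follows from $\operatorname{tr}\rho=1$. Let $X,Z$ be positive definite, with values $\alpha,\beta$. Then $(X+Z)/(\alpha+\beta)$ is a convex combination of $X/\alpha$ and $Z/\beta$, and $\ln E_\rho$ vanishes at both. The matrix logarithm is operator concave [7, Chapter V], so $\ln E_\rho$ is concave, and $E_\rho(X+Z)\ge\alpha+\beta$. For singular matrices, add $\varepsilon I$ and let $\varepsilon\downarrow0$. ∎

**Proof of Theorem 1** Let $\psi(a)$ be the class of $X(a)$ modulo $\mathbb RI$. By Condition 1, $\psi$ is injective. Given $\pi$, Condition 2 provides $a_\pi$ and $c\ge0$ with

$$X(a_\pi)=cI+\int X(a)\,\pi(\mathrm da).$$

Then $\psi(a_\pi)=\int\psi\,\mathrm d\pi$. So $\psi(\mathcal A)$ is convex, and $a_\pi$ is the prediction at the mean parameter. Lemma 4, applied in block $i(y)$, gives

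$$e^{-\eta\ell(y,a_\pi)}\ge c+\int e^{-\eta\ell(y,a)}\,\pi(\mathrm da),\tag{3}$$

which implies (1). ∎

**Proof of Theorem 2** Put $s_j(p)=e^{-\eta\lambda_j(p)}$. Strict properness makes $s_j(p)$ positive whenever $p_j>0$. Consider the inequality

$$\sum_{j:\,p_j>0}p_j\frac{s_j(q)}{s_j(p)}\le1\qquad\text{for all }p,q\in\Delta_n.\tag{4}$$

I will show that mixability of $\ell$ implies (4), and that (4) gives a link for $\ell$. A link in turn implies mixability. Since (4) involves only $\lambda$, this proves all the equivalences. Inequality (4), and the idea of combining it with a fixed-point argument, come from defensive forecasting [8].

*Step 1: mixability implies (4).* In each case there are outcomes $y_1,\dots,y_n$ and predictions $a(p)$ with $\ell(y_j,a(p))=\lambda_j(p)$. In (b) take $y_j=e_je_j^*$ and $a(p)=\operatorname{diag}(p)$. In (c) take the outcomes $\pm e$ and $a(p)=(p_1-p_2)e$ for a fixed unit vector $e$.

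For an arbitrary prediction $a$, the vector $(\ell(y_j,a))_j$ is a convex combination of vectors $\lambda(q)$. Indeed, it is the image of some $\lambda(q)$ under a doubly stochastic matrix, which in (b) has entries $|(u_k)_j|^2$. By Birkhoff's theorem such a matrix is a convex combination of permutation matrices, and in (b) and (c) $\lambda$ is symmetric. Properness therefore gives

$$\sum_jp_j\ell(y_j,a)\ge\sum_jp_j\lambda_j(p)\qquad\text{for all }a.$$

Now apply (1) with mass $1-t$ on $a(p)$ and mass $t$ on $a(q)$. Taking logarithms and averaging over $j\sim p$, we find

$$\sum_{j:\,p_j>0}p_j\ln\Big(1-t+t\,\frac{s_j(q)}{s_j(p)}\Big)\le0.$$

Dividing by $t$ and letting $t\downarrow0$ gives (4).

*Step 2: case (a).* We check the conditions in the scalar representation. If $s(p)=s(q)+c\mathbf 1$ with $c\ge0$, then $\lambda(p)\le\lambda(q)$ coordinatewise, so $p=q$ by strict properness. This is Condition 1.

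For Condition 2, let $x$ be in the convex hull of $s(\Delta_n)$, and define closed sets

$$C_j=\{p: s_j(p)-x_j=\max_k(s_k(p)-x_k)\}.$$

By linearity, (4) holds with $x$ in place of $s(q)$. So for every $p$ we have $s_j(p)-x_j\ge0$ for some $j$ with $p_j>0$. If instead $p_j=0$, then $s_j(p)-x_j\le0$ by Condition 3. The maximum is therefore nonnegative, and every $p$ lies in some $C_j$ with $p_j>0$.

The Knaster–Kuratowski–Mazurkiewicz lemma [9] says that closed sets with this covering property have a common point $p$. At that point $s(p)=x+c\mathbf 1$ with $c\ge0$, as required.

*Step 3: case (b).* Use the single block $X(a)=\sum_js_j(p)u_ju_j^*$, with $\rho_y=y$. We reduce to diagonal matrices as in Davis's theorem on spectral convexity [10].

The set $X(\mathcal A)$ is invariant under unitary conjugation, so in Condition 2 we may assume $Z$ is diagonal. By Birkhoff's theorem and symmetry, the diagonal of each $X(a)$ lies in the convex hull of $s(\Delta_n)$. So does the diagonal of $Z$. Step 2 then gives $Z+cI=X(\operatorname{diag}(p))$ with $c\ge0$.

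For Condition 1, suppose $X(a)=X(a')+cI$ with $c\ge0$. Comparing spectra gives $s(p)=s(p')+c\mathbf 1$, where $p,p'$ list the eigenvalues of $a,a'$ in a suitable order. By Step 2, $p=p'$ and $c=0$. Moreover, $s_j(p)=s_k(p)$ forces $p_j=p_k$, because swapping $p_j$ and $p_k$ then leaves $s(p)$ unchanged, and $s$ is injective. So there is a function $g$ with $g(s_j(p))=p_j$ for all $j$, and $a=g(X(a))=g(X(a'))=a'$.

*Step 4: case (c).* In $\mathbb R^3$, the map $v\mapsto\rho_v$ identifies the radial loss with the spectral loss for $n=2$. Under this identification

$$X(re)=\tfrac{s_1(p)+s_2(p)}2\,I+\psi(re)\cdot\sigma,\qquad\text{where}\quad\psi(re)=\tfrac{s_1(p)-s_2(p)}2\,e.$$

By Step 3 and Theorem 1, $\psi$ is an $\eta$-exp-concave link.

In any other Hilbert space, define $\psi$ by the same formula. The function $r\mapsto s_1(p)-s_2(p)$ is odd, continuous and injective on $[-1,1]$, so $\psi$ is a bijection onto a ball. Concavity along a segment $[b,b']$, for an outcome $y$, involves only the span of $b,b',y$. This span embeds isometrically in $\mathbb R^3$, and the embedding respects both $\ell$ and $\psi$. So the three-dimensional case suffices. ∎

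## 5 Squared Loss

We now prove Theorem 3, scaling so that $R=1$. By Jung's theorem in Hilbert space [11], the smallest enclosing ball exists, is unique, and has $R\le D/\sqrt2$. Its center $0$ lies in $\mathcal A$, because projecting onto $\mathcal A$ does not increase the distance to any outcome.

**The mixability constant** This is a standard argument (compare [8, 12]). Let $\eta=2/D^2$ and $g(y)=-\frac1\eta\ln\int e^{-\eta|y-a|^2}\pi(\mathrm da)$. For a finitely supported distribution $P$ on $\mathcal Y$ with mean $m$, Hoeffding's lemma gives

$$\mathbb E_P\,e^{\eta(|y-m|^2-|y-a|^2)}\le e^{(\eta^2D^2/2-\eta)|a-m|^2}=1.$$

By Jensen's inequality, $\mathbb E_P[|y-m|^2-g(y)]\le0$. The function $\mathbb E_P[|y-a|^2-g(y)]$ is affine in $P$, and it is convex and weakly lower semicontinuous in $a$ on the weakly compact convex set $\mathcal A$. We may therefore exchange $\sup_P$ and $\min_a$ [13], which gives (1).

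Conversely, take two outcomes $m\pm\frac\delta2e$ with $|e|=1$ and $\delta>0$, and let $\pi$ be uniform on $m\pm\varepsilon e$. For any $\eta$, at both outcomes

$$g=\delta^2/4+\varepsilon^2-\tfrac1\eta\ln\cosh(\eta\delta\varepsilon).$$

Every prediction loses at least $\delta^2/4$ on one of them. Letting $\varepsilon\downarrow0$, we see that mixability requires $\eta\le2/\delta^2$. Hence $\eta_{\rm mix}=2/D^2$.

**The link** The binary loss $((1-r)^2,(1+r)^2)$ is strictly proper and, by the above, $1/2$-mixable. Its radial loss is $|y-a|^2+1-|y|^2$. Up to a constant factor, Step 4 produces the representation (2) and the link $\psi(re)=e^{-r^2/2}\sinh(r)\,e$ on the unit ball. This is the scalar link of [1], applied along every ray. With $\varphi=\psi^{-1}$, the functions

$$F_y(b)=\exp\big(\langle y,\varphi(b)\rangle-|\varphi(b)|^2/2\big),\qquad|y|\le1,$$

are thus concave on the image of the unit ball.

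We still need $\psi(\mathcal A)$ to be convex. Write $b=h(b)\varphi(b)$, where $h(b)=e^{-r^2/2}\sinh(r)/r$ with $r=|\varphi(b)|$, and $h(0)=1$. On a line $\mathbb Re$ we have $h=\frac12\int_{-1}^1F_{te}\,\mathrm dt$, which is even and concave. So $h$ is a concave nonincreasing function of $|b|$, and hence concave in $b$.

If $b=\sum_k\pi_kb_k$ is a convex combination of points of $\psi(\mathcal A)$, then

$$\varphi(b)=\sum_k\frac{\pi_kh(b_k)}{h(b)}\,\varphi(b_k).$$

The coefficients are nonnegative and sum to at most one. Since $0\in\mathcal A$, we get $\varphi(b)\in\mathcal A$, so $\psi(\mathcal A)$ is convex. Jung's bound gives $1/(2R^2)\ge1/D^2$, and central symmetry gives $D=2R$. This proves part (a).

**When the third moments vanish** Take the setting of part (b), and let $K=\{y\in\mathcal Y:|y|=1\}$. Suppose $\mu$ is a probability measure on $K$ with vanishing third moments. Let $\theta\colon\mathcal B\to\mathcal A$ be any $\eta$-exp-concave parameterization. We must show that $\eta\le1/2$.

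Fix a simplex $W\subset\mathbb R^d$ with vertices $w_0,\dots,w_d$ and with $0$ in its interior. For small $\varepsilon>0$, choose $b_k\in\mathcal B$ with $\theta(b_k)=\varepsilon w_k$. Using barycentric coordinates, define

$$f\Big(\sum_k\pi_kw_k\Big)=\theta\Big(\sum_k\pi_kb_k\Big),\qquad u_y(x)=|y-f(x)|^2.$$

For $y\in\mathcal Y$, the function $e^{-\eta u_y}$ is concave on $W$, so $u_y$ is convex, and continuous on the interior. The differences $u_y-u_{y'}$ equal $-2\langle y-y',f\rangle$ plus constants, and the vectors $y-y'$ span $\mathbb R^d$. So $f$ is also continuous on the interior.

Comparing $u_y(x)$ with its values at the vertices gives

$$-2\langle y,f(x)-\varepsilon x\rangle\le\varepsilon^2\max_k|w_k|^2.$$

The left side is linear in $y$, so this holds for all $y\in\mathcal A$, and in particular on a fixed ball around $0$. Therefore, uniformly on $W$,

$$f(x)=\varepsilon x+O(\varepsilon^2),\qquad|f(x)|^2=\varepsilon^2|x|^2+O(\varepsilon^3).\tag{5}$$

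Fix a smooth probability density supported in a small closed ball around $0$ inside the interior of $W$, and let a bar denote convolution with it. Near $0$, the function $\bar u_y=|y|^2-2\langle y,\bar f\rangle+\overline{|f|^2}$ is smooth. Also, $e^{-\eta\bar u_y}$ is a geometric mean of positive concave functions, so it is concave. Hence $\partial_v^2\bar u_y(0)\ge\eta(\partial_v\bar u_y(0))^2$ in every direction $v$.

The derivatives fall on the fixed density, so they preserve the error bounds in (5). Choosing $v=y\in K$, we obtain, uniformly in $y$,

$$2\varepsilon^2-2\langle y,\partial_y^2\bar f(0)\rangle\ge4\eta\varepsilon^2+O(\varepsilon^3).$$

The second term on the left is a homogeneous cubic polynomial in $y$, so its integral under $\mu$ is zero. Integrating, dividing by $\varepsilon^2$ and letting $\varepsilon\downarrow0$ gives $\eta\le1/2$.

**When they cannot vanish** Suppose there is no such $\mu$. Then $0$ lies outside the compact convex hull of $\{y^{\otimes3}:y\in K\}$. By separation there is a symmetric trilinear form $T$ with $T(y,y,y)<0$ on $K$. We use it to improve the link $\psi$.

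First we find where $\psi$ has no slack. With $t=e^{-r^2/2}\sinh r$, we have $\mathrm dt/\mathrm dr=e^{-r^2/2}(\cosh r-r\sinh r)>0$ on $[0,1]$. So $\varphi$ is smooth on a neighborhood of its domain, and $\varphi(b)=b+O(|b|^3)$.

In (2) we have $X(\varphi(b))=\kappa(b)I+b\cdot\sigma$, with $\kappa=e^{-r^2/2}\cosh r$. The number $c$ in (3) is then $\kappa$ at the mean parameter minus the mean of $\kappa$. So (3) says that $F_y-\kappa$ is concave, and this carries over to every dimension as in Step 4. For $0<r\le1$,

$$\frac{\mathrm d\kappa}{\mathrm dt}=\frac{\sinh r-r\cosh r}{\cosh r-r\sinh r}<0,\qquad\frac{\mathrm d}{\mathrm dr}\frac{\mathrm d\kappa}{\mathrm dt}=\frac{-r^2}{(\cosh r-r\sinh r)^2}<0.$$

Since $t=|b|$, the Hessian of $\kappa$, and hence that of $F_y$, is negative definite at every $b\ne0$.

Now define a quadratic map $\Gamma$ by $\langle y,\Gamma(v)\rangle=T(y,v,v)$. Let $\zeta$ be smooth, equal to one near $0$, and compactly supported in the interior of $\psi(\mathcal A)$. For small $\delta$, the map $b\mapsto b+\delta\zeta(b)\Gamma(b)$ is a diffeomorphism of $\mathbb R^d$ that fixes every point outside $\psi(\mathcal A)$. So

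$$\varphi_\delta(b)=\varphi\big(b+\delta\zeta(b)\Gamma(b)\big)$$

is a bijection from $\psi(\mathcal A)$ onto $\mathcal A$. With $u(b)=|y-\varphi_\delta(b)|^2$, consider

$$Q_\delta(b,y,v)=\partial_v^2u-\tfrac12(\partial_vu)^2$$

on the compact set where $b\in\psi(\mathcal A)$, $y\in\mathcal Y$ and $|v|=1$. We have shown that $Q_0>0$ for $b\ne0$. At the origin,

$$Q_\delta(0,y,v)=2-2\langle y,v\rangle^2-4\delta\,T(y,v,v).$$

So $Q_0\ge0$, with equality only when $b=0$, $y\in K$ and $v=\pm y$. At those points $\partial_\delta Q_\delta=-4T(y,y,y)>0$. This derivative stays positive, for all small $\delta$, on an open neighborhood of the zero set. Outside that neighborhood $Q_0$ has a positive minimum.

Hence $\min Q_\delta>0$ for small $\delta>0$. Since $\partial_vu$ is bounded, $\varphi_\delta$ is $\eta$-exp-concave for some $\eta>1/2$. This completes part (b).

**Sharpness** A homogeneous cubic on the unit circle has only the frequencies $\pm1$ and $\pm3$, so it averages to zero over a regular pentagon. Part (b) gives $\eta_{\rm exp}=1/2$, while $D=2\cos(\pi/10)$ gives $\eta_{\rm mix}=1-1/\sqrt5$.

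To approach the ratio $1/2$, I use quadratic phase sequences, whose small correlations are classical (see [14]). Let $N\ge5$ be a prime with $N\equiv2\pmod3$, and let $\omega=e^{2\pi i/N}$. Take $\mathcal Y$ to consist of the unit vectors

$$y_{\alpha,\beta}=\frac1{\sqrt{N-1}}\big(\omega^{\alpha x+\beta x^2}\big)_{x\in\mathbb F_N\setminus\{0\}}\in\mathbb C^{N-1}=\mathbb R^{2N-2},\qquad\alpha,\beta\in\mathbb F_N,$$

and let $\mu$ be uniform. As functions of $(\alpha,\beta)$, the real coordinates span the same space as the characters with frequencies $\pm(x,x^2)$. These $2N-2$ frequencies are distinct and nonzero. So $\mathcal Y$ spans $\mathbb R^{2N-2}$ and has mean zero, which puts $0$ in the interior of $\mathcal A$. Since $\mathbb E_\mu|y-z|^2=1+|z|^2$ for every $z$, the smallest enclosing ball is the unit ball.

The third moments vanish if no three frequencies sum to zero. Up to an overall sign there are two cases.

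- If $x+x'=x''$ and $x^2+x'^2=x''^2$, then $2xx'=0$, which is impossible.
- If $x+x'+x''=0$ and $x^2+x'^2+x''^2=0$, then $x^2+xx'+x'^2=0$. So $x/x'$ has multiplicative order 3, which is impossible because $3\nmid N-1$.

Thus $\eta_{\rm exp}=1/2$ by part (b).

For $(\alpha,\beta)\ne(0,0)$, the Gauss sum $\sum_{x\in\mathbb F_N}\omega^{\alpha x+\beta x^2}$ has modulus $0$ or $\sqrt N$. So all inner products in $\mathcal Y$ are at least $-(\sqrt N+1)/(N-1)=-1/(\sqrt N-1)$, and

$$\frac{\eta_{\rm exp}}{\eta_{\rm mix}}=\frac{D^2}4\le\frac12+\frac1{2(\sqrt N-1)}.$$

There are infinitely many such primes, which proves part (c). ∎

## 6 Discussion

The relation $\dim\mathcal A=|\mathcal Y|-1$ in [1] comes from using one scalar for each outcome. A single matrix block can serve a continuum of outcomes, and the same construction then covers balls and density matrices with no loss in the constant.

No construction can do this for every loss. Mixability may choose a separate second-order correction to the mean in each direction, whereas a parameterization must use corrections that depend quadratically on the direction. When the third moments vanish, those corrections cancel on average. For the squared loss, Theorem 3 shows that this costs at most a factor of two, and that no smaller factor works for all outcome sets.

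I have not characterized all losses with $\eta_{\rm exp}=\eta_{\rm mix}$. Even for the squared loss, Theorem 3 gives only bounds on $\eta_{\rm exp}$ when the moment condition fails.

### 6.1 Afterthought

In $\mathbb R^d$, Jung's inequality reads $R^2\le\frac d{2(d+1)}D^2$, so Theorem 3 gives $\eta_{\rm exp}/\eta_{\rm mix}\ge\frac12+\frac1{2d}$. The examples above have ratio $\frac12+O(d^{-1/2})$. I do not know the exact rate at which the worst case approaches $1/2$.
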